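\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\Capa}{\operatorname{Cap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\step}[1]{\medskip\noindent{\it Step #1:}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{\bf Feedback Capacity over Networks\\ beyond the Xie--Guo Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much uncertainty feedback can handle in a network of $n$ scalar nodes that share one unknown nonlinearity. A central controller knows the adjacency matrix $A$ and measures the input and the noisy output of the nonlinearity at every node. Li and Shi proved that the network can be stabilized when the generalized Lipschitz constant is below $(3/2+\sqrt2)/\|A\|_\infty$, and stated that this value is the generic limit. We show that it is the limit only for $n=1$. For all $n\ge2$, the constant $3/2+\sqrt2$ can be raised by an amount independent of $n$ and $A$. The best constant valid for all $n$-node networks lies between $4-O(\ln^2 n/n)$ and $4-4\cdot8^{-n}$, so the generic capacity is asymptotically $4/\|A\|_\infty$. Next, we treat given graphs with unit weights. The capacity is $4-e^{-\Theta(n)}$ for the directed cycle and $\Theta(n^{-1/3})$ for the complete graph. It lies between $1$ and $4$ for every strongly connected graph with in-degrees at most $n^{1/3}$. The gains come from steering some nodes to places where the other nodes will need samples of the nonlinearity.
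\end{abstract}

\section{Introduction}

\subsection{Background}
A feedback law has to learn about an uncertain plant from the trajectory that it is trying to keep bounded, and this restricts the uncertainty it can tolerate. Xie and Guo \cite{XG} found the exact restriction for the scalar system
\[
y(t+1)=f(y(t))+u(t)+w(t)
\]
with unknown $f$ and bounded $w$. One law can stabilize all $f$ of generalized Lipschitz constant at most $L$ if and only if $L$ is smaller than
\[
L_*:=3/2+\sqrt2\approx2.914.
\]
Related limits are known for higher-order systems \cite{ZG} and semiparametric systems \cite{HG}; see also the survey \cite{Guo}. Recently, Liu \cite{Liu} treated unstructured maps $f:\R^d\to\R^d$ in the Euclidean norm. There the critical value is nonincreasing in $d$ and tends to $1$.

\subsection{Motivation}
Li and Shi \cite{LS} introduced a network version of the problem, in which all nodes carry the same scalar function $f$ and are coupled by a matrix $A$. Their main theorem gives a stabilizing law for $L<L_*/\|A\|_\infty$ and asserts that this bound cannot be improved for generic graphs. They left open the capacity of a given graph, naming the complete graph and the directed cycle. They also asked whether two decoupled nodes can exceed $L_*$ by pooling their data. We know of no later answer to these questions.

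The law in \cite{LS} aims every node at the same point. However, a sample of $f$ taken by one node is useful to all of them, so it may pay to send a few nodes away as \emph{scouts}. A scout incurs a large prediction error, which then spreads along the arcs. The problem is to weigh this cost against the information gained.

\subsection{Main Results}
We work with the model of \cite{LS} and its global-knowledge/global-decision laws.
\begin{itemize}
\item[(i)] Every network with $n\ge2$ nodes has capacity at least $(L_*+\epsilon_0)/\|A\|_\infty$, where $\epsilon_0>0$ is an absolute constant. The optimal constant for $n$-node networks is less than $4$ and tends to $4$.
\item[(ii)] The unit-weight directed cycle has capacity $4-e^{-\Theta(n)}$. So do $n$ decoupled nodes with unit self-arcs.
\item[(iii)] The unit-weight complete graph has capacity $\Theta(n^{-1/3})$. The bounds available from \cite{LS} were $L_*/n$ from below (with self-arcs) and $4$ from above.
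\item[(iv)] If all in-degrees are at most $n^{1/3}$, then $L<1/\max_{i,j}|a_{ij}|$ suffices for stabilization.
\end{itemize}
Result (i) strengthens the sufficiency part of the main theorem of \cite{LS}, and it shows that the necessity part fails for each fixed $n\ge2$. Section \ref{sec:generic} explains the discrepancy.

Several tools come from \cite{XG,LS}: the nearest-neighbor estimator, aiming at the midpoint of the sampled interval, switching to the origin once estimates are good, and building a destabilizing function along the trajectory. Restarting a strategy until its allowance exceeds the unknown constants is a familiar device, and a version of it appears in \cite[Appendix A]{Liu}. The new parts are the scouting rules and the two impossibility arguments that complement them.

\subsection{Paper Organization}
Section \ref{sec:model} fixes the model, and Section \ref{sec:results} states the theorems. The feedback laws are described in Section \ref{sec:laws}. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:concl} lists what remains open.

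\medskip
\noindent{\em Notation}: We write $(a)^+=\max\{a,0\}$. Absolute values and inequalities of vectors and matrices are entrywise. The norm $\|\cdot\|_\infty$ is the maximum norm for vectors and the largest absolute row sum for matrices. The all-ones vector and matrix are $\one$ and $J$, and $\one_S$ is the indicator vector of $S$. Stochastic means row stochastic.

\section{The Model}\label{sec:model}

\subsection{Network Dynamics with Uncertainty}
Let $\V=\{1,\dots,n\}$ and $A=[a_{ij}]\in\R^{n\times n}$. The interaction graph has an arc from $j$ to $i$ when $a_{ij}\ne0$, and self-arcs are allowed. As in \cite{LS},
\begin{equation}\label{sys}
z_i(t+1)=f(x_i(t))+e_i(t),\qquad x(t+1)=Az(t+1)+u(t)+w(t),
\end{equation}
with $z(0)=0$. The function $f:\R\to\R$ is unknown. The disturbances satisfy $|e_i(t)|\le e_*$ and $|w_i(t)|\le w_*$ for unknown constants $e_*,w_*$.

\subsection{Feedback Laws over Networks}
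Throughout, a \emph{feedback law} is a global-knowledge/global-decision law in the sense of \cite{LS}. That is, $u(t)$ is an arbitrary deterministic function of $A$ and of
\[
x(0),\dots,x(t);\quad z(0),\dots,z(t);\quad u(0),\dots,u(t-1).
\]
At time $t$ the controller thus has noisy values of $f$ at all states visited up to time $t-1$.

\subsection{Function Space and Network Stabilizability}
Let $\mathcal F_L$ be the set of functions $f$ with
\[
\lim_{\alpha\to\infty}\sup_{x,y}\frac{|f(x)-f(y)|}{|x-y|+\alpha}\le L.
\]
It contains all $L$-Lipschitz functions. By the definition, for $f\in\mathcal F_L$ and $M>L$ there is $c_f\ge0$ such that
\begin{equation}\label{lip}
|f(x)-f(y)|\le M|x-y|+c_f,\qquad x,y\in\R.
\end{equation}

\begin{definition}
A feedback law stabilizes $\mathcal F_L$ if $x(t)$ is bounded for every $f\in\mathcal F_L$, every $x(0)$ and all bounded disturbances. The feedback capacity $\Capa(A)$ is the supremum of the $L$ for which such a law exists. The generic constant of $n$-node networks is
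\[
\kappa_n:=\inf\big\{\|A\|_\infty\Capa(A):0\ne A\in\R^{n\times n}\big\}.
\]
\end{definition}
Boundedness of $x$ implies that of $z$ and $u$, by (\ref{sys}) and (\ref{lip}). In this notation, \cite{XG} gives $\kappa_1=L_*$, and \cite[Theorem 1(i)]{LS} gives $\kappa_n\ge L_*$.

\section{Network Stabilizability Theorems}\label{sec:results}

\subsection{Generic Networks}\label{sec:generic}

\begin{theorem}[Generic Fundamental Limit]\label{thm:generic}
The following statements hold.
\begin{itemize}
\item[(i)] There is an absolute constant $\epsilon_0>0$ such that $\kappa_n\ge 3/2+\sqrt2+\epsilon_0$ for all $n\ge2$.
\item[(ii)] Let $K=\lceil6\ln n\rceil$. If $n\ge2$ and $n\ge2400K^2$, then $\kappa_n\ge4-128K^2/n$.
\item[(iii)] For all $n\ge1$, $\kappa_n\le4-4\cdot8^{-n}$.
\end{itemize}
In particular, $\kappa_n\to4$ as $n\to\infty$.
\end{theorem}

The larger range costs nothing in asymptotic accuracy. Whenever $L$ is strictly below one of the lower bounds on the capacity proved in this paper, our law ensures
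\begin{equation}\label{perf}
\limsup_{t\to\infty}\|x(t)\|_\infty\le(c_f+2e_*)\|A\|_\infty+w_*
\end{equation}
for every $c_f$ that satisfies (\ref{lip}) with some finite $M$. This includes the error bound of \cite[Theorem 1(i)]{LS}.

Theorem 1(ii) of \cite{LS} asserts that for $L\ge L_*/\|A\|_\infty$ every law fails on some graph. Its proof uses one node with a self-arc and $n-1$ isolated nodes, and treats the isolated nodes as giving no information on $f$. In (\ref{sys}), however, those nodes report $f(x_i(t))+e_i(t)$ at points that the controller can steer. The argument is therefore valid only for $n=1$. By Theorem \ref{thm:generic}(i), no other graph on $n\ge2$ nodes can repair it.

\subsection{Directed Cycles and Decoupled Nodes}

\begin{theorem}[Capacity of Cycles]\label{thm:cycle}
Let $A$ be an $n\times n$ permutation matrix.
\begin{itemize}
\item[(i)] If $n\ge72$, then $\Capa(A)\ge4-21e^{-n/12}$.
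\item[(ii)] For every $n\ge1$, every feedback law and every $x(0)$, there is a $(4-4\cdot8^{-n})$-Lipschitz function $f$ for which $x(t)$ is unbounded with zero disturbances.
\end{itemize}
\end{theorem}

This covers the unit-weight directed cycle and the identity matrix. Here the measurement of $z$ is not needed, because $A^{-1}(x(t+1)-u(t))$ recovers $z(t+1)$ up to a bounded error. For the two decoupled nodes of \cite[Example 2]{LS}, Theorems \ref{thm:generic}(i) and \ref{thm:cycle}(ii) give a capacity in $(L_*,63/16]$. Pooling data therefore strictly helps.

\subsection{Complete Graphs}

\begin{theorem}[Impossibility Theorem with Nonnegative Weights]\label{thm:imp}
Let $A\ge0$ have all column sums at least $d>0$. For every feedback law and every $x(0)$, there is an $(80n^{2/3}/d)$-Lipschitz function $f$ for which $x(t)$ is unbounded with zero disturbances.
\end{theorem}

\begin{theorem}[Capacity of Complete Graphs]\label{thm:complete}
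Let $n\ge2$, let $a_{ij}=1$ for $i\ne j$, and let $a_{ii}\in[0,1]$. Then
\[
\tfrac1{600}\,n^{-1/3}\le\Capa(A)\le160\,n^{-1/3}.
\]
\end{theorem}

Consequently, every doubly stochastic $A$ satisfies $4-o(1)\le\Capa(A)\le80n^{2/3}$. The directed cycle attains the lower end asymptotically. The normalized complete graph attains the upper end up to a constant factor.

\subsection{Sparse Graphs}

\begin{theorem}[Possibility Theorem for Sparse Graphs]\label{thm:sparse}
Let $A\neq0$ have at most $d$ nonzero entries in each row, and let $n\ge d^3$. Then $\Capa(A)\ge1/\max_{i,j}|a_{ij}|$.
\end{theorem}

For a strongly connected graph with weights of one sign, \cite[Theorem 2]{LS} shows that the capacity is at most $4/\min\{|a_{ij}|:a_{ij}\ne0\}$. Hence every strongly connected unit-weight graph with in-degrees at most $n^{1/3}$ has capacity in $[1,4]$.

\section{Stabilizing Feedback Laws}\label{sec:laws}

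\subsection{Feedback from Target Rules}
We first separate the choice of where to aim the nodes from the handling of the unknown constants. For a sequence $y(0),y(1),\dots$ in $\R^n$, put
\[
Y_t=\{y_j(s):j\in\V,\ s\le t\},\qquad g(0)=0,\qquad g_j(t)=\dist(y_j(t),Y_{t-1})\quad(t\ge1).
\]

\begin{definition}
A target rule assigns a vector $c(t+1)\in\R^n$ to each history $y(0),\dots,y(t)$. Given $B\in\R^{n\times n}$ and $\omega>0$, a run of the rule is a sequence with $\|y(0)\|_\infty\le\omega$ such that, for all $t\ge0$,
\begin{equation}\label{run}
y(t+1)=c(t+1)+B\zeta(t)+\nu(t)\quad\text{for some }|\zeta(t)|\le g(t),\ \|\nu(t)\|_\infty\le\omega.
\end{equation}
The matrix $B$ is confinable if, for some rule and some $\omega>0$, every run is bounded.
\end{definition}

Suppose that $B=MA$ is confinable with $M>0$, and fix such a rule and $\omega$. The feedback law has two parts.

\medskip
\noindent[{\bf Estimator}] For $t\ge1$, let $x_k(s)$ be a state closest to $x_j(t)$ among those with $k\in\V$ and $s<t$. Set $d_j(t)=|x_j(t)-x_k(s)|$ and $\widehat f_j(t)=z_k(s+1)$. Call the time $t$ \emph{quiet} if $\|d(t)\|_\infty\le1$.

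\medskip
\noindent[{\bf Feedback}] Let $u(0)=0$ and $u(t)=-A\widehat f(t)+b(t)$ for $t\ge1$. The term $b(t)$ is chosen in epochs, each with a starting time $t_0$ and a scale $R$.
\begin{itemize}
\item If $t$ is quiet, end the current epoch, if any, and set $b(t)=0$.
\item If $t$ is not quiet, an epoch is in progress, and $y(s)=x(t_0+s)/R$ for $0\le s\le t-t_0$ is an initial segment of a run, set $b(t)=R\,c(t-t_0+1)$.
\item Otherwise start a new epoch with $t_0=t$ and
\[
R=t+\big(\|x(t)\|_\infty+2M\|A\|_\infty\|d(t)\|_\infty\big)/\omega,
\]
and set $b(t)=R\,c(1)$.
\end{itemize}

\begin{lemma}\label{lem:red}
If $MA$ is confinable, this law stabilizes $\mathcal F_L$ for every $L<M$ and ensures (\ref{perf}). In particular, $\Capa(A)\ge M$.
\end{lemma}

\subsection{The Relay Rule}
This rule sends out two scouts per step, one in each direction, and slowly reduces the rate at which the sampled interval grows. Fix $\epsilon>0$, an integer $T$, and two-element sets $S_1,\dots,S_T\subset\V$. Put
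\[
\tau=\frac4{5T},\qquad q_t=(t-1)\tau,\qquad R_0=0,\quad R_1=1,\quad R_t=R_{t-1}/q_t\quad(2\le t\le T+1).
\]
Thus $R_{t-1}=q_tR_t$ for $1\le t\le T+1$, and $q_{T+1}=4/5$.

\medskip
\noindent[{\bf Targets}] At time $t\le T$, the two nodes of $S_t$ have targets $\pm(1-\epsilon)R_t$. All other targets, including those after time $T$, are $0$.

\medskip
The rule succeeds if each scout is only weakly influenced by the recent ones.

\begin{lemma}\label{lem:relay}
Let $P$ be stochastic, let $0<\epsilon\le1/300$, and let $K\ge6\ln(1/\epsilon)$ be an integer. Suppose that for every $T$ the sets $S_1,\dots,S_T$ can be chosen so that
\begin{equation}\label{infl}
\sum_{s=\max\{1,t-K\}}^{t-1}\big(P^{t-s}\one_{S_s}\big)_i\le\frac\epsilon2,\qquad i\in S_t,\ 1\le t\le T.
\end{equation}
Then every $B$ with $|B|\le4(1-4\epsilon)P$ is confinable.
\end{lemma}

\subsection{The Two-Grid Rule}\label{sec:grid}
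On the complete graph, most of the prediction error is common to all nodes. It translates a grid of scouts without destroying it. Let $n\ge40^3$, and let $m$ be the power of two with $n^{1/3}\le m<2n^{1/3}$. For $t\ge1$ put
\[
\lambda_t=\max\{1,2^{1-t}m\},\qquad r_1=1,\qquad r_{t+1}=\lambda_tr_t,\qquad\delta_t=\lambda_tr_{t+1}/m^2.
\]

\noindent[{\bf Targets}] At time $t\ge1$, aim one \emph{fine} scout at each multiple of $\delta_t$ in $[-2r_{t+1},2r_{t+1}]$. Aim one \emph{coarse} scout at each multiple of $m\delta_{t+1}$ in $[-4r_{t+2},4r_{t+2}]$. The other nodes \emph{rest}, with target $0$. No node is a scout at two consecutive times.

\medskip
There are $4m^2/\lambda_t+1$ fine scouts and $8m/\lambda_{t+1}+1$ coarse scouts. Their total is at most $5m^2\le n/2$, so the last requirement can be met.

\section{Proofs of Statements}\label{sec:proofs}

\subsection{Proofs of the Lemmas}

\subsubsection{Proof of Lemma \ref{lem:red}}
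We use a packing fact. If infinitely many states $x_j(t)$ lie in a bounded set, then their distances $d_j(t)$ tend to zero. Otherwise the set would contain infinitely many uniformly separated points.

Let $f\in\mathcal F_L$ with $L<M$, and take $c_f$ from (\ref{lip}). Then $|z_j(t+1)-\widehat f_j(t)|\le Md_j(t)+c_f+2e_*$. With $E=(c_f+2e_*)\|A\|_\infty+w_*$, this gives
\begin{equation}\label{closed}
x(t+1)=b(t)+MA\zeta+\nu,\qquad|\zeta|\le d(t),\quad\|\nu\|_\infty\le E.
\end{equation}

\step{1} There are infinitely many quiet times. Consider an epoch with $t_0\ge2E/\omega$, so that $E/R\le\omega/2$. The choice of $R$ gives $\|y(0)\|_\infty\le\omega$ and $\|y(1)-c(1)\|_\infty\le\omega$. Later in the epoch $d(t)\le Rg(t-t_0)$, so (\ref{closed}) implies (\ref{run}). Such an epoch can therefore be ended only by a quiet time.

If there were finitely many quiet times, some epoch would thus last forever. Its rescaled states would form a run and be bounded. The packing fact would give $d(t)\to0$, a contradiction.

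\step{2} If $t$ is quiet, then $\|x(t+1)\|_\infty\le M\|A\|_\infty+E$. By the packing fact, only finitely many quiet times are followed by a time that is not quiet. Hence all large times are quiet. It follows that $x$ is bounded, $b(t)=0$ eventually, and $d(t)\to0$. Applying (\ref{closed}) with any pair of constants that satisfies (\ref{lip}) yields (\ref{perf}).\done

\subsubsection{Proof of Lemma \ref{lem:relay}}
Use the relay rule with $\omega=\tau$. Put $\Lambda=4(1-4\epsilon)$ and
\[
\psi_0(v)=\max\{(1-2\epsilon)v^2,\tfrac34v\},\qquad\psi=\psi_0+30\tau.
\]

\step{1} We choose $T$. By induction, the $k$-th iterate satisfies $\psi_0^k(1)\le\max\{\exp(-2^k\epsilon),3/4\}$ for $k\ge1$. This bound equals $3/4$ at $k=\lfloor\log_2(1/\epsilon)\rfloor$. Each further iteration multiplies by $3/4$, so
\[
\psi_0^K(1)\le(3/4)^{4.5\ln(1/\epsilon)}<\epsilon/2.
\]
Take $T$ so large that $30\tau\le2\epsilon$ and $\psi^K(1)\le\epsilon/2$. Then $\psi$ is convex and increasing, and it maps $[0,1]$ into itself. Write $\alpha_k=\psi^k(1)\in[\tau,1]$, with $\alpha_0=1$.

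\step{2} We estimate one step of a run. Put $v(t)=|y(t)|/R_t$ and $p(t)=|y(t)-c(t)|/R_t$. Call a time $1\le t\le T$ \emph{good} if $v(t)\le\one$ and $p_i(t)\le\epsilon$ for $i\in S_t$.

Let $1\le t\le T+1$, and suppose that the times $1,\dots,t-1$ are good. We claim that, whenever $|x|=vR_t$ with $v\le1$,
\begin{equation}\label{cover}
\frac{\dist(x,Y_{t-1})}{R_t}\le\max\Big\{v-(1-2\epsilon)q_t,\ \Big(\frac{1-q_t}{1+q_t}+4\epsilon\Big)v\Big\}+5\tau.
\end{equation}
By symmetry take $x\ge0$. Let $\rho_0=0$, which is within $\tau$ of $Y_0$. For $1\le s<t$, let $\rho_s\in[(1-2\epsilon)R_s,R_s]$ be the position of the positive scout at time $s$. These points increase with $s$. If $x\ge\rho_{t-1}$, the first term of the maximum applies.

Otherwise $\rho_{s-1}\le x\le\rho_s$ for some $s<t$. The nearer endpoint is within $x(1-\theta)/(1+\theta)$ of $x$, where
\[
\theta=\rho_{s-1}/\rho_s\ge q_t-(t-s)\tau-2\epsilon.
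\]
The function $(1-\theta)/(1+\theta)$ is decreasing and $2$-Lipschitz on $[0,\infty)$. Also, $(t-s)x\le(t-s)(4/5)^{t-s}R_t\le2R_t$. These facts give the second term and prove (\ref{cover}).

For $q\in[0,1]$ we have
\[
\Lambda q\big(v-(1-2\epsilon)q\big)\le\frac{1-4\epsilon}{1-2\epsilon}v^2\le(1-2\epsilon)v^2,\qquad
\Lambda q\Big(\frac{1-q}{1+q}+4\epsilon\Big)\le12-8\sqrt2+16\epsilon<\frac34.
\]
By (\ref{run}), $p(t+1)\le\Lambda(q_t+\tau)Pg(t)/R_t+\tau\one$. The maximum in (\ref{cover}) is at most $2$. Therefore, if the times $1,\dots,t$ are good,
\begin{equation}\label{rec}
p(t+1)\le P\psi(v(t)),
\end{equation}
where $\psi$ acts entrywise.

\step{3} We show that all times up to $T$ are good. Put $\chi_k(t)=\sum_{s=\max\{1,t-k\}}^{t-1}P^{t-s}\one_{S_s}$. We prove by induction on $t\le T+1$ that
\begin{equation}\label{ind}
p(t)\le\alpha_k\one+(1-\alpha_k)\chi_k(t)\qquad\text{for all }k\ge0.
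\end{equation}
This holds at $t=1$, because $p(1)\le\tau\one$. Suppose that it holds up to some $t\le T$. The cases $k=0$ and $k=K$, together with (\ref{infl}), show that the times $1,\dots,t$ are good. Hence (\ref{rec}) holds, and it gives (\ref{ind}) at $t+1$ for $k=0$.

For $k\ge0$, put $\theta=\min\{\one,\chi_k(t)+\one_{S_t}\}$. Then $v(t)\le\alpha_k(\one-\theta)+\theta$. Convexity gives $\psi(v(t))\le\alpha_{k+1}(\one-\theta)+\theta$. Since $P\theta\le\chi_{k+1}(t+1)$, inequality (\ref{rec}) gives (\ref{ind}) at $t+1$ with $k+1$ in place of $k$.

\step{4} After time $T$ all targets are zero, and (\ref{ind}) gives $\|y(T+1)\|_\infty\le R_{T+1}$. By (\ref{cover}) with $q_{T+1}=4/5$, each point of $[-R_{T+1},R_{T+1}]$ is within $0.21R_{T+1}$ of $Y_T$. Thus, for $t>T$, the bound $\|y(t)\|_\infty\le R_{T+1}$ implies $\|y(t+1)\|_\infty\le0.84R_{T+1}+\tau\le R_{T+1}$. The run is bounded.\done

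\subsection{Proof of Theorem \ref{thm:cycle}}

\subsubsection{Proof of Sufficiency}
Let $\phi$ be the permutation with $A\one_S=\one_{\phi(S)}$. Put $K=\lfloor n/2\rfloor-1$ and $\epsilon=e^{-K/6}$, so that $\epsilon\le1/300$ for $n\ge72$. Take disjoint pairs $Q_0,\dots,Q_K\subset\V$, and set $S_t=\phi^t(Q_{t\bmod(K+1)})$. With $P=A$, every term in (\ref{infl}) vanishes. Lemmas \ref{lem:red} and \ref{lem:relay} give $\Capa(A)\ge4-16e^{-K/6}\ge4-21e^{-n/12}$.\done

\subsubsection{Construction of the Function}
Relabeling the nodes at time $t$ by $\phi^t$ reduces the problem to the identity matrix. Fix a law and $x(0)$, set the disturbances to zero, and let $L=4-\epsilon$ with $\epsilon=4\cdot8^{-n}$. Let $I_t$ be the smallest interval containing all states up to time $t$. Denote its midpoint by $m_t$ and its half-length by $H_t$.

Let $f$ equal a constant $f_0$ on $I_0$. For $t\ge1$, extend $f$ from $I_{t-1}$ to $I_t$ by
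\[
f(x)=f(\Pi x)+\sigma_tL\dist(x,I_{t-1}),
\]
where $\Pi$ is the projection onto $I_{t-1}$ and $\sigma_t=\pm1$ is chosen below. The result is $L$-Lipschitz on $\bigcup_tI_t$, and it extends to $\R$ with the same constant.

Fix $t\ge1$ and drop the time index. Put $g_j=\dist(x_j(t),I_{t-1})$ and $\chi=\max_jg_j$. The input $u(t)$ depends only on the restriction of $f$ to $I_{t-1}$. Hence
\[
x_j(t+1)-m_t=b_j+\sigma Lg_j
\]
with $b_j$ independent of $\sigma$. Define $\varrho=\max_j(|b_j|+Lg_j)-L\chi\ge0$. Choose $\sigma$ so that $\sigma b_j=|b_j|$ at a maximizing index.

\subsubsection{Proof of Divergence}
Sort the deficits $\chi-g_j$ as $0=D_1\le\dots\le D_n$, and put $D_{n+1}=\chi$. Define
\[
D=16\max_{2\le k\le n+1}8^{-k}D_k,\qquad\Phi=\chi-H/2-D.
\]
Then $\epsilon\chi/2\le D\le\chi/4$. Primes will denote values at time $t+1$.

Assume that $\Phi>0$, so that $H<2\chi$. On the side $\sigma$, the interval grows by $\chi'=L\chi+\varrho-H>0$. On the other side it grows by $\chi'-\alpha$ for some $\alpha\in[0,\chi']$. Thus $H'=H+\chi'-\alpha/2$.

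\step{1} We claim that
\begin{equation}\label{def}
D'_{k+1}\le\max\{8D_k+2\varrho,\ \alpha\},\qquad1\le k\le n.
\end{equation}
This is trivial if the right side is at least $\chi'$, so suppose that it is smaller. Since $|b_j|\le L(\chi-g_j)+\varrho$,
\[
\sigma(x_j(t+1)-m_t)-H\ge\chi'-2L(\chi-g_j)-2\varrho.
\]
The $k$ nodes with the smallest deficits therefore land outside $I_t$ on the side $\sigma$, with new deficits at most $8D_k+2\varrho$. Since $\alpha<\chi'$, another node lands outside $I_t$ on the opposite side, with deficit $\alpha$. These are $k+1$ distinct nodes. So this case cannot occur for $k=n$, and (\ref{def}) follows for $k<n$.

\step{2} By (\ref{def}), $D'\le D+\varrho/2+\alpha/4$. Moreover,
\[
\chi'-H'/2=L\chi/2-H+\varrho/2+\alpha/4.
\]
It follows that
\[
\Phi'\ge2\chi-H-\epsilon\chi/2-D\ge2\Phi.
\]
At time $1$ we have $H_1\le H_0+\chi$, and hence $\Phi\ge\chi/4-H_0/2$. This is positive for large $f_0$, because $u(0)$ does not depend on $f_0$. Thus $\chi\ge\Phi\to\infty$, and the state is unbounded.\done

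\subsection{Proof of Theorem \ref{thm:generic}}
Statement (iii) follows from Theorem \ref{thm:cycle}(ii). For the other two, note that every $B$ satisfies $|B|\le\|B\|_\infty P$ for some stochastic $P$. By Lemma \ref{lem:red}, it suffices to prove that every $B$ whose norm is at most the claimed constant is confinable.

\subsubsection{Proof of Statement (ii)}
Put $\epsilon=8K^2/n\in[1/n,1/300]$, so that $K\ge6\ln(1/\epsilon)$. Given $P$ and $T$, choose the scouts backward in time. When $S_{s+1},\dots,S_T$ are fixed, give node $j$ the score
\[
\sum_{t=s+1}^{\min\{s+K,T\}}\ \sum_{i\in S_t}(P^{t-s})_{ij}.
\]
Powers of $P$ are stochastic, so the scores add up to at most $2K$. Let $S_s$ consist of two nodes of smallest score. Their scores add up to at most $4K/n$.

Each term in (\ref{infl}) is then at most $4K/n$, and the sum is at most $4K^2/n=\epsilon/2$. Lemma \ref{lem:relay} applies with $4(1-4\epsilon)=4-128K^2/n$.\done

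\subsubsection{Preliminaries for Statement (i)}
For a sequence $y$, let $I_t$ be the convex hull of $Y_t$, with length $W_t$ and midpoint $m_t$. When $W_t>0$, define
\[
h_t=\max_{x\in I_t}\dist(x,Y_t),\qquad\Delta_{t+1}=\max_j\dist(y_j(t+1),I_t),\qquad\gamma_t=\frac{\max\{h_t,\|g(t)\|_\infty\}}{W_t}.
\]
If $y_j(t+1)\in I_t$, then $g_j(t+1)\le h_t$. Otherwise $g_j(t+1)=\dist(y_j(t+1),I_t)$. Therefore
\begin{equation}\label{geo}
\begin{gathered}
W_{t+1}\ge W_t+\Delta_{t+1},\qquad h_{t+1}\le\max\{h_t,\Delta_{t+1}/2\},\\
\Delta_{t+1}\le\gamma_{t+1}W_{t+1}\le\max\{h_t,\Delta_{t+1}\}.
\end{gathered}
\end{equation}
In particular, if $W_t\to\infty$, then
\begin{equation}\label{ls}
\limsup\gamma_t\le\limsup\Delta_t/W_t,\qquad\limsup h_t/W_t\le\tfrac12\limsup\Delta_t/W_t.
\end{equation}
Let $F(r)=(r-\frac12)^+/(r+\frac12)$, which is nondecreasing and $1$-Lipschitz on $[0,\infty)$. If each $y_j(t+1)$ lies in $I_t$ or within $rW_t$ of $m_t$, then (\ref{geo}) gives
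\begin{equation}\label{F}
\Delta_{t+1}/W_{t+1}\le F(r),\qquad\gamma_{t+1}\le\max\{\gamma_t,F(r)\}.
\end{equation}
Put $\gamma_*=\sqrt2-1$ and $\xi=1/(1-\gamma_*)=1+1/\sqrt2$. Then $L_*\gamma_*=\xi-\frac12$, $\xi\gamma_*=\xi-1$, and
\[
\gamma(L_*\gamma+\tfrac12)-(L_*\gamma-\tfrac12)=L_*(\gamma-\gamma_*)^2.
\]
Hence $F(L_*\gamma)\le\gamma$, with equality only for $\gamma\in\{0,\gamma_*\}$.

We call the choice $c(t+1)=m_t\one$ \emph{centering}. The next lemma adapts the sufficiency argument of \cite{XG,LS}. It says that centering works slightly above $L_*$ once $\gamma_t$ is below $\gamma_*$.

\begin{lemma}\label{lem:center}
For each $\bar\gamma\in(0,\gamma_*)$ there is $\eta_0>0$ with the following property. Suppose that $W_{t_0}\ge1/2$, $\gamma_{t_0}\le\bar\gamma$, and
\[
|y_j(t+1)-m_t|\le(L_*+\eta_0)\gamma_tW_t+\eta_0\qquad\text{for all }j\in\V,\ t\ge t_0.
\]
Then $y$ is bounded.
\end{lemma}
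{\it Proof.} Put $G(\gamma)=F((L_*+\eta_0)\gamma+2\eta_0)$. For small $\eta_0$, the function $G$ vanishes on $[0,0.1]$. By compactness, we can also ensure that $G(\gamma)<\gamma$ on $(0,\bar\gamma]$. By (\ref{F}), $\gamma_t\le\bar\gamma$ for all $t\ge t_0$.

Suppose that $W_t\to\infty$. By (\ref{ls}) and (\ref{F}), $\gamma^\circ=\limsup\gamma_t$ satisfies $\gamma^\circ\le G(\gamma^\circ)$, so $\gamma^\circ=0$. Then $\Delta_{t+1}=0$ for all large $t$, a contradiction.\done

\subsubsection{Proof of Statement (i)}
Fix $n\ge2$ and a stochastic $P$. For $\eta\ge0$, an \emph{$\eta$-run} of a rule is a sequence with
\[
\|y(0)\|_\infty\le\eta,\qquad|y(t+1)-c(t+1)|\le(L_*P+\eta J)g(t)+\eta\one.
\]
We first build a rule, continuous in the history, all of whose $0$-runs reach $\gamma_t<\gamma_*$. We then perturb it.

\step{1} We approach the critical ratio. If $P$ is primitive, put $U_t=\emptyset$ for all $t$. Otherwise choose nonempty proper subsets $U_t\subset\V$ such that
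\[
j\in U_{t+1},\ P_{jl}>0\ \Longrightarrow\ l\in U_t.
\]
If $P$ is reducible, one fixed closed set will do. If $P$ is irreducible and periodic, take its cyclic classes in the appropriate order.

Give the nodes of $U_t$ the target $0$ at time $t$. Give the other nodes the target $1$ at time $1$, and the target $m_{t-1}$ at times $t\ge2$. In a $0$-run, induction shows that $y_j(t)=g_j(t)=0$ for $j\in U_t$. Also $W_1=1$, and (\ref{F}) holds with $r=L_*\gamma_t$.

Fix $\delta\in(0,0.005]$, and consider the condition
\begin{equation}\label{cond}
\gamma_t<\gamma_*+\delta,\qquad h_t<0.3W_t.
\end{equation}
By (\ref{geo}) and (\ref{F}), once it holds it holds at all later times. We check that it eventually holds in each $0$-run.
\begin{itemize}
\item If $W_t\to\infty$, then $\gamma^\circ=\limsup\gamma_t$ satisfies $\gamma^\circ\le F(L_*\gamma^\circ)$. Hence $\gamma^\circ\le\gamma_*$, and (\ref{ls}) gives $\limsup h_t/W_t\le\gamma_*/2$.
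\item If $W_t$ is bounded, then $g(t)\to0$. At each step some node is aimed at $m_t$, and it misses by $o(1)$. Hence $\limsup h_t/W_t\le1/4$ and $\limsup\gamma_t\le1/4$.
\end{itemize}
The $0$-runs form a compact set in the product topology, and (\ref{cond}) is an open condition. So there is one time $N$ at which (\ref{cond}) holds for all $0$-runs. We keep the above targets up to time $N$, make one special step, and center from then on.

\step{2} Suppose that $P$ is not primitive, and take $\delta=0.005$. In the special step, aim the nodes of $U_{N+1}$ at $m_N-1.15W_N$ and the others at $m_N+0.1W_N$.

In a $0$-run, the former hit their target exactly. The latter miss by at most $L_*\gamma_NW_N\le1.25W_N$. In units of $W_N$, the interval thus grows by exactly $0.65$ on the left and by some $a\in[0,0.85]$ on the right. By (\ref{geo}),
\[
\gamma_{N+1}\le\frac{\max\{0.65,a\}}{1.65+a}<0.4<\gamma_*.
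\]

\step{3} Suppose that $P$ is primitive, say $P^k>0$. Let $\pi>0$ be its stationary distribution. Since $n\ge2$, there is a vector $b$ with $\|b\|_\infty=1$ and $\pi^\top b=0$. For a small $\beta>0$, take $\delta=\beta^2$ and use the special step
\[
c(N+1)=m_N\one+\beta W_Nb.
\]
The constants in $O(\cdot)$ below, and the required smallness of $\beta$, depend only on $P$ and $b$.

Assume that some $0$-run has $\gamma_t\ge\gamma_*$ for all $t\ge1$. Apply (\ref{F}) with $r=L_*\gamma_N+\beta$ at the special step and with $r=L_*\gamma_t$ afterward. For all $t\ge N$ we obtain $\gamma_t\le\gamma_*+O(\beta)$, and by (\ref{geo}) also $h_t<0.3W_t$. Then (\ref{geo}) forces
\[
\|g(t)\|_\infty=\Delta_t\ge\gamma_*W_t,\qquad W_t\ge\xi W_{t-1}\qquad(t>N).
\]

We show that all nodes are nearly extreme. Let $t>N$, and suppose that $g_i(t+1)\ge(\gamma_*-O(\beta))W_{t+1}$. This exceeds $h_t$, so $y_i(t+1)\notin I_t$ and
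\begin{equation}\label{lin}
g_i(t+1)\le L_*(Pg(t))_i-W_t/2.
\end{equation}
Since $\xi\gamma_*+\frac12=L_*\gamma_*$, it follows that $(Pg(t))_i\ge(\gamma_*-O(\beta))W_t$. All entries of $g(t)$ are at most $(\gamma_*+O(\beta))W_t$. Hence $g_j(t)\ge(\gamma_*-O(\beta))W_t$ whenever $P_{ij}>0$. Start from a maximizing node at time $t+k$ and repeat this argument $k$ times. The result is
\begin{equation}\label{all}
g_j(t)\ge(\gamma_*-O(\beta))W_t>0.4W_t,\qquad j\in\V,\ t>N.
\end{equation}
Thus every node lies outside $I_{t-1}$ at every time $t>N$, and (\ref{lin}) holds for all $i$.

Now examine the special step, in units with $W_N=1$. We have $W_{N+1}\le2(L_*\gamma_N+\beta)<3$. If nodes landed on both sides of $I_N$, then (\ref{all}) would give $W_{N+1}\ge1+0.8W_{N+1}$, that is, $W_{N+1}\ge5$. So all nodes land on one side $\sigma\in\{\pm1\}$, and
\[
g_j(N+1)\le a+\sigma\beta b_j,\qquad a:=\xi-1+L_*\beta^2.
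\]
Put $\bar g=\pi^\top g(N+1)\le a$. Let $\theta=\frac12\max_j\sigma b_j>0$, with the maximum attained at $j_0$. There are two cases.
\begin{itemize}
\item If $\Delta_{N+1}\ge a+\theta\beta$, then $\bar g/W_{N+1}\le a/(1+a+\theta\beta)$.
\item Otherwise $g_{j_0}(N+1)\le a+\theta\beta$, so $\bar g\le a-\pi_{j_0}\theta\beta$. Also $\bar g/W_{N+1}\le\bar g/(1+\bar g)$.
\end{itemize}
Since $\gamma_*=(\xi-1)/\xi$ and $a=\xi-1+O(\beta^2)$, both cases give $\bar g/W_{N+1}<\gamma_*$ for small $\beta$.

Finally, put $\widetilde\gamma_t=\pi^\top g(t)/W_t$. Average (\ref{lin}) against $\pi$, and use $W_{t+1}\ge W_t+\pi^\top g(t+1)$. This gives $\widetilde\gamma_{t+1}\le F(L_*\widetilde\gamma_t)$ for $t>N$. As $\widetilde\gamma_{N+1}<\gamma_*$, we get $\widetilde\gamma_t\to0$, which contradicts (\ref{all}).

\step{4} In both cases we now have a continuous rule all of whose $0$-runs reach $\gamma_t<\gamma_*$. For $\eta\le1/4$, its $\eta$-runs have $W_t\ge1/2$ for $t\ge1$, so $\gamma_t$ depends continuously on the run.

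There is an integer $l\ge4$ such that every $(1/l)$-run reaches $\gamma_t\le\bar\gamma:=\gamma_*-1/l$. Indeed, counterexamples for all $l$ would be uniformly bounded at each fixed time. A subsequence would then converge at every time to a $0$-run with $\gamma_t\ge\gamma_*$ for all $t\ge1$.

Modify the rule so that it centers from the first time at which $\gamma_t\le\bar\gamma$. Put $\eta_P=\min\{1/l,\eta_0/n\}$, with $\eta_0$ from Lemma \ref{lem:center}. Every $\eta_P$-run of the modified rule reaches this time, and it is bounded by Lemma \ref{lem:center}. Hence every $B$ with $|B|\le L_*P+\eta_PJ$ is confinable, with $\omega=\eta_P$.

\step{5} The stochastic $n\times n$ matrices form a compact set. Finitely many of the neighborhoods
\[
\{P':L_*|P'_{ij}-P_{ij}|<\eta_P/2\text{ for all }i,j\}
\]
therefore cover it. Let $\epsilon_n$ be the least of the corresponding numbers $\eta_P/2$. Then every $B$ with $\|B\|_\infty\le L_*+\epsilon_n$ is confinable.

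By the proof of statement (ii), we may take $\epsilon_n=1$ for all large $n$. So $\epsilon_0=\inf_{n\ge2}\epsilon_n$ is positive.\done

\subsection{Proof of Theorem \ref{thm:imp}}

\subsubsection{Construction of the Function}
Fix a law and $x(0)$, and set the disturbances to zero. Put $\mu=40n^{-1/3}$ and $\ell=\mu n/d$. Let $I_t$ be the smallest interval containing all states up to time $t$, let $W_t$ be its length, and put $I_{-1}=I_0$. For $t\ge1$ define
\[
Z_t=I_{t-2}\cup\{x_j(t-1):j\in\V\},\qquad\varphi_t(x)=\dist(\Pi_tx,Z_t),
\]
where $\Pi_t$ is the projection onto $I_t$. We take
\[
f=f_0+\ell\sum_{t\ge1}\theta_t\varphi_t,
\]
with a constant $f_0$ and coefficients $\theta_t\in[-1,1]$ to be chosen.

Each $\varphi_t$ is $1$-Lipschitz and vanishes on $I_0$. Its derivative is zero almost everywhere outside $I_t\setminus I_{t-2}$, and no point belongs to more than two of these sets. Hence the series converges, and $f$ is Lipschitz with constant $2\ell=80n^{2/3}/d$.

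Moreover, $\varphi_t$ vanishes at all states visited before time $t$. So $x(t)$, $u(t)$ and $\varphi_t$ are determined by $f_0,\theta_1,\dots,\theta_{t-1}$, and the coefficients can be chosen successively. We have
\[
x_i(t+1)=b_i+\theta_tr_i,\qquad r_i=\ell\sum_ja_{ij}\varphi_t(x_j(t))\ge0,
\]
with $b_i$ independent of $\theta_t$.

\subsubsection{Proof of Divergence}
Put $S_t=\sum_j\dist(x_j(t),Z_t)$. The assumption on the column sums gives $\frac1n\sum_ir_i\ge\mu S_t$. Since $Z_t\subset I_{t-1}$, we also have
\begin{equation}\label{S}
W_t-W_{t-1}\le\sum_j\dist(x_j(t),I_{t-1})\le S_t.
\end{equation}
We maintain the inequalities
\begin{equation}\label{inv}
S_t>0,\qquad W_{t-1}\le\mu S_t/4.
\end{equation}
They hold at $t=1$ for large $f_0$, because $x(1)=u(0)+f_0A\one$ and $A\one\ne0$. Assume that they hold at time $t$.

\step{1} Let $\theta$ be uniform on $[-1,1]$, and put $\Psi(r)=r^2/(32S_t+16r)$. This function is convex and increasing on $[0,\infty)$. We claim that, for all $b\in\R$ and $r\ge0$,
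\begin{equation}\label{avg}
\mathbb E\dist(b+\theta r,Z_{t+1})\ge\Psi\big((r-2W_{t-1})^+\big).
\end{equation}
We may assume that $r>2W_{t-1}$. Remove from $(b-r,b+r)$ the closed $(r/4)$-neighborhood of $I_{t-1}$. At most two intervals remain, with total length at least $r$. By (\ref{S}), they contain at most $4S_t/r$ of the points $x_j(t)$. They therefore split into at most $N=4S_t/r+2$ open intervals that are disjoint from $Z_{t+1}$.

On such an interval of length $l$, the integral of $\dist(\cdot,Z_{t+1})$ is at least $l^2/4$. By the Cauchy--Schwarz inequality, the total integral is at least $r^2/(4N)$. Dividing by $2r$ gives $\Psi(r)$, which proves (\ref{avg}).

\step{2} The set $Z_{t+1}$ does not depend on $\theta_t$. Sum (\ref{avg}) over the nodes, and apply Jensen's inequality and (\ref{inv}). It follows that some choice of $\theta_t$ gives
\[
S_{t+1}\ge n\Psi(\mu S_t/2)=\frac{n\mu^2}{32(4+\mu)}S_t\ge\frac{4+\mu}{\mu}S_t.
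\]
The last inequality holds because $n\mu^3=40^3\ge32\cdot44^2\ge32(4+\mu)^2$.

By (\ref{S}), $W_t\le(1+\mu/4)S_t\le\mu S_{t+1}/4$, so (\ref{inv}) persists. Thus $S_t\to\infty$. Since $S_t\le nW_t$, the state is unbounded.\done

\subsection{Proof of Theorem \ref{thm:complete}}
The upper bound is Theorem \ref{thm:imp} with $d=n-1\ge n/2$. For $n<40^3$, Theorem \ref{thm:generic}(i) gives $\Capa(A)\ge L_*/n\ge n^{-1/3}/600$.

For $n\ge40^3$, use the rule of Section \ref{sec:grid} with $B=MA$, $M=1/(150m)$ and $\omega=1/(2m^2)$. We prove by induction that every run satisfies
\begin{equation}\label{claim}
\sum_jg_j(t)\le75\,m\,r_{t+1},\qquad g_j(t)\le4r_{t+1}/m^2\quad\text{for each resting node }j.
\end{equation}
At $t=0$ all nodes count as resting, and (\ref{claim}) is trivial.

\step{1} Let $t\ge1$, and suppose that (\ref{claim}) holds at time $t-1$. Then every node misses its target at time $t$ by at most $r_t/2+\omega\le r_t$. More precisely,
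\[
y_i(t)=c_i(t)+\sigma+\rho_i,\qquad|\sigma|\le r_t/2,\qquad|\rho_i|\le Mg_i(t-1)+\omega,
\]
where $\sigma=M\sum_j\zeta_j(t-1)$ is common to all nodes. A scout was resting at time $t-1$, so it has $|\rho_i|\le r_t/m^2\le\min\{\delta_t,m\delta_{t+1}\}$. The two translated grids therefore give
\begin{equation}\label{grids}
\dist(x,Y_t)\le2\delta_t\ \text{ if }|x|\le r_{t+1},\qquad\dist(x,Y_t)\le2m\delta_{t+1}\ \text{ if }|x|\le3r_{t+2}.
\end{equation}

\step{2} Suppose that (\ref{claim}) holds before time $t$. For $t\ge2$ we use (\ref{grids}) at time $t-1$. For $t=1$ we use $g_j(1)\le|c_j(1)|+2\omega$ and $m\delta_1=r_2$ instead, which give the same bounds on $g_j$ below.
\begin{itemize}
\item A resting node has $|y_j(t)|\le r_t$. Hence $g_j(t)\le4r_{t+1}/m^2$, because $\lambda_{t-1}\le2\lambda_t$ gives $2\delta_{t-1}\le4r_{t+1}/m^2$. Since $n\le m^3$, these nodes contribute at most $4mr_{t+1}$ to the sum.
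\item A fine scout has $|y_j(t)|\le3r_{t+1}$, so $g_j(t)\le3m\delta_t$. There are at most $5m^2/\lambda_t$ of them, and they contribute at most $15mr_{t+1}$.
\item A coarse scout has $g_j(t)\le|y_j(t)|+\omega\le6r_{t+2}$. There are at most $9m/\lambda_{t+1}$ of them, and they contribute at most $54mr_{t+1}$.
\end{itemize}
The total is at most $73mr_{t+1}$, which proves (\ref{claim}) at time $t$.

The sequence $r_t$ is eventually constant, and $\|y(t)\|_\infty\le5r_{t+2}$. So all runs are bounded, and Lemma \ref{lem:red} gives $\Capa(A)\ge M\ge n^{-1/3}/300$.\done

\subsection{Proof of Theorem \ref{thm:sparse}}
Join two distinct nodes if some row of $A$ is nonzero in both of their columns. This undirected graph has average degree at most $d(d-1)$. By Tur\'an's theorem, it has an independent set of size at least $n/(d^2-d+1)\ge d$.

At time $1$, aim $d$ nodes of this set at the midpoints of $d$ equal subintervals of $[-1,1]$. Let all other targets, at all times, be $0$. Let $B=MA$ with $\theta=M\max_{i,j}|a_{ij}|<1$, and choose $\omega>0$ so that $\theta(1+2d\omega)+\omega\le1$.

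Each row of $A$ involves at most one scout, so $\|y(2)\|_\infty\le\theta(1+2d\omega)+\omega\le1$. If $t\ge2$ and $\|y(t)\|_\infty\le1$, then $g_j(t)\le1/d+\omega$ for all $j$, and hence $\|y(t+1)\|_\infty\le1$. Thus $MA$ is confinable for every $M<1/\max_{i,j}|a_{ij}|$, and Lemma \ref{lem:red} applies.\done

\section{Conclusions}\label{sec:concl}
When scalar nodes share one unknown nonlinearity and a central controller sees the whole network flow, the Xie--Guo constant is the generic limit only for a single node. A second node already raises the limit, and the optimal constant tends to $4$ as the network grows. Among unit-weight graphs, the directed cycle approaches $4$ exponentially fast, while the complete graph has capacity of order $n^{-1/3}$.

Several questions remain open. The constant $\epsilon_0$ comes from a compactness argument, and the exact value of $\kappa_n$ is not determined for any $n\ge2$. We do not know whether $4-\kappa_n$ decays exponentially, as it does for cycles. Finally, our controllers use the matrix $A$ to select and coordinate the scouts. The impossibility results carry over to the local-decision laws of \cite{LS}, but we make no claim that those laws achieve the same gains.

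\end{document}
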